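# Learned Feedback Repairs a Wrong Model: Global Convergence of Online Control without a Modeling-Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zeilinger and Muehlebach train feedforward and feedback controllers on real rollouts by differentiating through an approximate model. Their analysis requires the resulting gradient to have relative error below one at every iterate. We ask whether this is needed when both controllers are trained together, and show that for a broad class of plants it is not. If the policy class can express the difference between plant and model, the update is a preconditioned gradient of a fixed quadratic function. With linear feedback, gradient descent then reaches zero tracking loss from every initialization, with bounded regret, provided that the model has the right sign and underestimates the input gain. The dynamics of the model can be arbitrary. The gain condition is sharp, and for polynomial feedback of degree $p$ the critical factor is $p$. We also treat noise, unmatched errors and quasi-Newton steps. For minimum-phase linear plants with delay $d$, one matrix inequality on the first $d$ Markov parameters replaces the classical $90^\circ$ phase condition.

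## 1 Introduction

A robot can measure its tracking error, but it cannot directly measure how that error depends on the parameters of its controller. A common remedy is to take the error from the hardware and the derivative from a model. The usual justification is that a reasonable model still yields a descent direction. This is hard to verify, since it refers to the unknown derivative, and a single poorly modeled resonance can make it false.

### 1.1 Motivation

Ma et al. (2024) use one model to train both blocks of a two-degrees-of-freedom loop. They observe that a large feedback gain makes the gradient less sensitive to the model. In their scheme, however, the feedback is itself being learned through that model, so the quality of the gradient is part of the learning dynamics. This suggests a question.

> If the model is so wrong that feedforward learning diverges, can a feedback controller trained through the same wrong model rescue it?

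Nothing in the loss rewards accurate gradients, and the feedback update is biased too. The answer is nevertheless yes. What decides it is the gain of the model.

### 1.2 Online Learning with an Approximate Model

In episode $t$ the learner chooses parameters $\omega_t$ and incurs a loss $f(\omega_t;\zeta_t)$, where $\zeta_t$ contains the reference and the disturbances. Its regret is

$$
\mathrm{Regret}_T=\sum_{t=1}^T f(\omega_t;\zeta_t)-\min_\omega\sum_{t=1}^T f(\omega;\zeta_t).
$$

Let $F=\mathbb E_\zeta f$, and let $\mathcal F$ denote the model-based gradient. Ma et al. (2024, Assumption 2.4) require

$$
\left|\mathbb E_\zeta\mathcal F(\omega_t;\zeta)-\nabla F(\omega_t)\right|\le \frac{\kappa}{\sqrt\lambda}\,\left|\nabla F(\omega_t)\right|\quad\text{for all }t, \tag{1}
$$

where $\kappa<1$ and $\lambda\ge1$ bounds the preconditioner. They deduce an $\mathcal O(\sqrt T)$ bound on the expected sum of squared gradient norms, called local regret. Our results allow $\mathcal F$ to point almost exactly opposite to $\nabla F$.

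### 1.3 Related Work

Combining real trajectories with model derivatives goes back at least to Jordan and Rumelhart (1992) and Abbeel et al. (2006). For linear feedforward learning, the classical requirement is a positivity condition: the phase error of the model must stay below $90^\circ$ (Morgan, 1980; Owens et al., 2009). Westenbroek et al. (2023) show that a fixed feedback controller which stabilizes both plant and model keeps the gradient bias from growing exponentially with the horizon. They leave open how much mismatch can be tolerated. For feedback tuning with exact gradients, Bazanella et al. (2008) characterize regions of attraction. Schnell and Thuerey (2024) remove the feedback path from backpropagation and study the resulting vector field experimentally.

The closest ideas come from model reference adaptive control (Narendra and Annaswamy, 1989), passification (Fradkov, 1974), and their episodic versions (Tayebi, 2006). There, a purpose-built update law converges globally because some feedback makes the plant match a reference model or makes it passive. We borrow the idea of measuring progress by the distance to such a feedback. The step from an error equation to a loss bound is the standard analysis of least mean squares (Cesa-Bianchi et al., 1996). The effect also resembles feedback alignment in neural networks (Lillicrap et al., 2016).

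The classical error equations use a fixed filter. The update of Ma et al. closes the model loop with the current feedback, so its filter changes during learning and can be unstable. To our knowledge, the exact error equation for this update and its sharp gain threshold are new. Table 1 summarizes the comparison.

**Table 1.** Guarantees for gradient-based controller learning.

| Reference | Learned | Requirement | Guarantee |
|---|---|---|---|
| Morgan (1980); Owens et al. (2009) | feedforward | positivity across frequencies | convergence |
| Bazanella et al. (2008) | feedback | exact gradient | region of attraction |
| Westenbroek et al. (2023) | policy around a fixed feedback | bounded Jacobian error, both loops stable | bias bound |
| Ma et al. (2024) | both | (1) at every iterate | $\mathcal O(\sqrt T)$ local regret |
| Theorem 2.1 | both | matched error of any size, underestimated gain | $\mathcal O(1)$ regret |
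| Corollary 2.1 with Theorem 4.1 | both | positivity over $d$ time steps, scaled-down model | horizon-free error bound |

### 1.4 Contribution

We study the tracking loss and policies that are linear in their parameters. The loss is in general nonconvex because of the feedback.

- We find a quadratic potential for the model-based update. It gives global convergence and bounded regret for arbitrary reference sequences, with no bound on the error in the dynamics.
- We prove that the gain condition is sharp. With linear feedback, an otherwise exact model that overestimates the gain by one percent can make the loss diverge.
- We give a robust version, which needs an accurate model only at one unknown controller. The algorithm need never visit that controller.
- For minimum-phase linear plants with delay, we determine, up to the boundary case, which models learned feedback can repair.

### 1.5 Structure

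Section 2 states the algorithm and the main results, and Section 3 explains the mechanism. Section 4 verifies the assumptions for three classes of plants. Section 5 solves a small example exactly, and Section 6 concludes. The theorems of Section 2 are proved in the appendices.

## 2 Problem Setting: Joint Learning through a Static Model

An episode has inputs $u=(u_1,\dots,u_q)$ with $u_k\in\mathbb R^m$, and outputs $y=(y_1,\dots,y_q)$ with $y_k\in\mathbb R^n$. The index $k$ denotes time, and $t$ denotes the episode. The output $y_k$ depends on $u_1,\dots,u_k$ and on $\zeta$. The policy $u=\pi(\omega,y;\zeta)$ computes $u_k$ from $y_1,\dots,y_{k-1}$ and the reference $r$. We set

$$
e=y-r,\qquad f(\omega;\zeta)=\tfrac12|e|^2 .
$$

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm.

The model is a fixed block lower triangular matrix $\mathcal G$. It estimates $\partial y/\partial\omega$ by

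$$
\mathcal L=(I-N)^{-1}\mathcal G\,\Phi,\qquad N=\mathcal G\frac{\partial\pi}{\partial y},\qquad \Phi=\frac{\partial\pi}{\partial\omega}, \tag{2}
$$

with derivatives evaluated on the measured trajectory. The inverse exists because $N$ is strictly block lower triangular. The model-based gradient is $\mathcal F=\mathcal L^{\mathsf T}e$.

> **Algorithm 1** (Ma et al., 2024, Algorithm 2, for the tracking loss).
> For $t=1,2,\dots$:
> 1. Run the plant under $\pi(\omega_t,\cdot\,;\zeta_t)$ and record $e_t$.
> 2. Compute $\mathcal L_t$ from (2), and set $A_t=\frac1t\sum_{i\le t}\Lambda_i$.
> 3. Set $\omega_{t+1}=\Pi_t\left(\omega_t-\eta_tA_t^{-1}\mathcal L_t^{\mathsf T}e_t\right)$.

The $\Lambda_i$ are regularized Gauss–Newton matrices, of which we use only $I\preceq\Lambda_i\preceq\lambda I$. The map $\Pi_t$ projects onto a closed convex set $\Omega$ in the norm $|v|_{A_t}=(v^{\mathsf T}A_tv)^{1/2}$. By *gradient descent* we mean the case $\lambda=1$ without projection. For random $\zeta$, its *mean flow* is

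$$
\dot\omega=-\mathbb E_\zeta\left[\mathcal L^{\mathsf T}e\right]. \tag{3}
$$

**Assumption 2.1 (Polynomial Policy).** The parameters are matrices $\omega=(W_0,\dots,W_p)$ with $p\ge1$, and

$$
\pi(\omega,y;\zeta)_k=\sum_{j=0}^pW_j\,\phi_{j,k}(e;\zeta).
$$

The entries of $\phi_{j,k}$ are homogeneous polynomials of degree $j$ in $(e_1,\dots,e_{k-1})$. Their coefficients may depend on the reference and are bounded uniformly in $\zeta$.

The term $j=0$ is the feedforward controller, and $p=1$ is linear feedback.

**Assumption 2.2 (Matched Error).** There are a symmetric matrix $\Gamma\in\mathbb R^{m\times m}$ and parameters $\theta=(\Theta_0,\dots,\Theta_p)$ such that, for every $\zeta$ and every input $u$, the output of the plant satisfies

$$
e=\mathcal G\left(\Gamma u-\pi(\theta,y;\zeta)\right). \tag{4}
$$

Here $\Gamma$ acts on each $u_k$ separately.

The matrix $\Gamma$ is the ratio of the true input gain to the modeled one. The parameter $\theta$ collects all other differences and can be arbitrarily large. Section 4.1 exhibits plants for which (4) holds whatever the dynamics of the model are.

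**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, define*

$$
V(\omega)=\sum_{j=0}^p\left(\tfrac12\left\langle W_j,(\Gamma-jI)W_j\right\rangle-\langle\Theta_j,W_j\rangle\right).
$$

*Then, for every $\omega$ and $\zeta$, the closed-loop error satisfies*

$$
e=\mathcal L\,\nabla V(\omega),\qquad\text{and hence}\qquad \mathcal F=\mathcal L^{\mathsf T}\mathcal L\,\nabla V(\omega). \tag{5}
$$

*Proof.* The policy is linear in its parameters, so $\Gamma u=\Phi\,(\Gamma W_j)_j$ and $\pi(\theta,y;\zeta)=\Phi\theta$. Euler's identity for homogeneous functions gives $(\partial\pi/\partial y)\,e=\Phi\,(jW_j)_j$. Subtracting $Ne$ from (4) yields

$$
(I-N)e=\mathcal G\Phi\left((\Gamma-jI)W_j-\Theta_j\right)_j=\mathcal G\Phi\,\nabla V(\omega).
$$

Multiplying by $(I-N)^{-1}$ proves (5). ∎

In particular, $\dot V=-2F$ along (3). Every equilibrium of (3) therefore has zero loss, whatever $\Gamma$ is. If $\Gamma\succ pI$, then $V$ is strongly convex, with minimizer

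$$
\bar\omega=\left((\Gamma-jI)^{-1}\Theta_j\right)_{j=0}^p .
$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold with $\Gamma\succ pI$, and let $\omega_1$ be arbitrary.*

1. *For every sequence $\zeta_t$, gradient descent with positive steps satisfying $\eta_t\|\Gamma\|\|\mathcal L_t\|^2\le1$ obeys*
$$
\sum_{t=1}^\infty\eta_t\,f(\omega_t;\zeta_t)\le\tfrac12\|\Gamma\|\,|\omega_1-\bar\omega|^2 .
$$
2. *Every sufficiently small constant step $\eta$ satisfies this condition, uniformly over all sequences $\zeta_t$. Then $e_t\to0$ and $\mathrm{Regret}_T\le\|\Gamma\||\omega_1-\bar\omega|^2/(2\eta)$ for all $T$.*
3. *The mean flow from $\omega_1$ exists for all time. Along it, $F\to0$ and $\int_0^\infty F\le\frac14\|\Gamma\||\omega_1-\bar\omega|^2$.*

No excitation is required, and the initial feedback need not stabilize the plant or the model. Replacing $\mathcal G$ by $\tau\mathcal G$ replaces $(\Gamma,\theta)$ by $(\Gamma/\tau,\theta/\tau)$. Any model with $\Gamma\succ0$ therefore becomes admissible once it is scaled down. The next theorem shows that this scaling cannot be skipped.

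**Theorem 2.2.** *Let $p=1$ and $0<\gamma\le1$, or let $p\ge2$ and $0<\gamma<p$ with $\gamma\ne1$. There is a scalar linear time-varying plant with a single reference, three parameters and horizon at most $18$ such that:*

- *Assumptions 2.1 and 2.2 hold with $\Gamma=\gamma$;*
- *from a nonempty open set of initial parameters, the loss along (3) tends to infinity.*

*For $\gamma\ne1$, the model in this example is exact up to the factor $1/\gamma$.*

For linear feedback and a positive scalar gain ratio, global convergence of the mean flow is thus guaranteed **if and only if $\gamma>1$**.

We now allow noise, unmatched errors, non-polynomial features and quasi-Newton steps.

**Assumption 2.3 (One Aligning Controller).** The policy is linear in $\omega$ and differentiable in $y$. The set $\Omega$ has finite diameter $D$. There are $\bar\omega\in\Omega$, $\gamma>0$, $\kappa\in[0,1)$ and a function $\nu\geq 0$ such that, for every $\zeta$ and every input $u$, the output of the plant satisfies

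$$
\left|e-\gamma\,\mathcal G\left(u-\pi(\bar\omega,y;\zeta)\right)\right|\le\kappa|e|+\nu(\zeta). \tag{6}
$$

This says that the plant, with its loop closed by the unknown controller $\bar\omega$, is approximated by $\gamma\mathcal G$ with relative error $\kappa$.

**Assumption 2.4 (Attenuated Model).** For all $\omega\in\Omega$, $y$ and $\zeta$, we have $\|N\|\le(1-\kappa)/4$.

If $\partial\pi/\partial y$ is bounded, Assumption 2.4 holds after replacing $(\mathcal G,\gamma)$ by $(\tau\mathcal G,\gamma/\tau)$ with $\tau$ small. This leaves (6) unchanged.

**Theorem 2.3.** *Let Assumptions 2.3 and 2.4 hold, let $\omega_1\in\Omega$, and let the positive steps satisfy $\eta_t\gamma\|\mathcal L_t\|^2\le(1-\kappa)/4$. For every sequence $\zeta_t$, Algorithm 1 obeys*

$$
\sum_{t=1}^T\eta_tf(\omega_t;\zeta_t)\le\frac{2\gamma D^2\left(\lambda+(\lambda-1)\ln T\right)}{1-\kappa}+\frac{6}{(1-\kappa)^2}\sum_{t=1}^T\eta_t\,\nu(\zeta_t)^2 .
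$$

The admissible constant step in Theorem 2.1 can depend badly on the horizon $q$. With an attenuated model, normalized steps remove this dependence.

**Corollary 2.1.** *In Theorem 2.3, let $\lambda=1$ and suppose that $\|\Phi\|^2\le H^2(q+|e|^2)$. Choose*

$$
\eta_t=\frac{1-\kappa}{8\gamma\|\mathcal G\|^2H^2\left(q+|e_t|^2\right)} .
$$

*Then the mean squared errors $m_t=|e_t|^2/q$ satisfy*

$$
\sum_{t=1}^T\frac{m_t}{1+m_t}\le\frac{32\|\gamma\mathcal G\|^2H^2D^2+12\sum_{t=1}^T\nu(\zeta_t)^2/q}{(1-\kappa)^2}.
$$

*Proof.* Since $\|(I-N)^{-1}\|\le4/3$, we have $\eta_t\gamma\|\mathcal L_t\|^2\le\frac29(1-\kappa)$, so Theorem 2.3 applies. Insert $\eta_t$, multiply by $16\gamma\|\mathcal G\|^2H^2/(1-\kappa)$, and use $q+|e_t|^2\ge q$ in the last term. ∎

The bound depends on the model only through $\gamma\mathcal G$, so attenuation costs nothing. For $\nu=0$, it bounds the number of episodes with $m_t\ge\varepsilon$ with no explicit dependence on the horizon, the state dimension or the number of parameters.

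## 3 Interpretation of Algorithm 1 as Least Mean Squares

Let $p=1$ and $\Gamma=\gamma I$, and add a disturbance $n_{\rm d}$ to the input. At $\bar\omega$ we have $\gamma\bar W_0=\Theta_0$ and $\gamma\bar W_1-\Theta_1=\bar W_1$. Equation (4) becomes $e=Ne+\gamma\mathcal Gn_{\rm d}$, that is,

$$
\frac{\partial y}{\partial n_{\rm d}}=\gamma\,(I-N)^{-1}\mathcal G .
$$

Thus $\bar\omega$ is a controller under which the closed-loop model is exact up to a positive factor. Its feedback need not have high gain or reject disturbances well.

By (5), the tracking error is the residual of a realizable linear regression. The regressor is $\mathcal L$, the target is $\bar\omega$, and the parameter block of degree $j$ carries the weight $\gamma-j$. The term $\gamma$ is the effect of that block on the plant, and $j$ is the part already accounted for by closing the model loop in (2). Gradient descent is the least-mean-squares rule for this regression. When all weights are positive, every episode with nonzero error brings the parameters closer to $\bar\omega$ in the weighted norm, even if it increases the loss.

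If $N$ is deleted from (2), as in Schnell and Thuerey (2024), all weights equal $\gamma$. Equation (5) then reduces to the error equation of model reference adaptive control. The threshold $\gamma>p$ is the price of differentiating through the feedback path.

## 4 Connection to Cyber-Physical Systems

### 4.1 Constant Input Gain

Let $m=n$, and let all signals vanish for $k\le0$. Consider the plant and the model

$$
y_k=Bu_k+g(y_{k-1},\dots,y_{k-h}),\qquad\qquad \hat y_k=\hat Bu_k+\sum_{i=1}^h\hat A_i\hat y_{k-i},
$$

where $g$ is a polynomial of degree at most $p$ and $\hat B$ is invertible. Let $\mathcal G$ be the input-output matrix of the model. Assume that the references are bounded. As features, take all monomials of degree at most $p$ in $r_k,\dots,r_{k-h},e_{k-1},\dots,e_{k-h}$, grouped by their degree in $e$.

**Proposition 4.1.** *If $\hat B^{-1}B$ is symmetric, then Assumptions 2.1 and 2.2 hold with $\Gamma=\hat B^{-1}B$, for all $g$ and all $\hat A_1,\dots,\hat A_h$.*

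*Proof.* We have

$$
(\mathcal G^{-1}e)_k=\Gamma u_k+\hat B^{-1}\Big(g(y_{k-1},\dots,y_{k-h})-r_k-\sum_i\hat A_ie_{k-i}\Big).
$$

After substituting $y=r+e$, the last term is a fixed linear combination of the features. ∎

For a scalar plant, Theorem 2.1 therefore needs only $B/\hat B>p$. Even the memoryless model $\hat y_k=\hat Bu_k$ suffices.

### 4.2 State-Dependent Input Gain

Suppose that the plant is described by its inverse dynamics $u_k=g_k(y_{<k},y_k)$, and that $\mathcal G$ has invertible diagonal blocks $\hat B_k$.

**Proposition 4.2.** *Suppose that every map $y_k\mapsto\hat B_kg_k(y_{<k},y_k)$ is $\mu$-strongly monotone and $L$-Lipschitz. Then some causal policy $\bar\pi$ satisfies (6) with $\gamma=\mu/L^2$, $\kappa=\sqrt{1-\mu^2/L^2}$ and $\nu=0$.*

*Proof.* Put $v_k=\hat B_k\left(g_k(y_{<k},y_k)-g_k(y_{<k},r_k)\right)$ and $\bar\pi=(g_k)_k-\mathcal G^{-1}v$. Then

$$
\bar\pi_k=g_k(y_{<k},r_k)-\sum_{i<k}(\mathcal G^{-1})_{ki}v_i,
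$$

which depends only on $y_{<k}$ and $r$. Moreover, $\mathcal G(u-\bar\pi)=v$ and

$$
|e_k-\gamma v_k|^2\le(1-2\gamma\mu+\gamma^2L^2)|e_k|^2=\kappa^2|e_k|^2.\qquad∎
$$

Hence (6) holds for any policy class containing $\bar\pi$, and approximation errors can be absorbed into $\nu$. The off-diagonal blocks of the model do not affect $\kappa$.

### 4.3 Linear Plants with Delay

Let $z$ denote the unit delay. For a power series $X(z)$, let $X_q$ be the block lower triangular Toeplitz matrix of its first $q$ coefficients. Then $(XY)_q=X_qY_q$ and $\|X_q\|\le\|X\|_\infty$, where $\|X\|_\infty=\sup_{|z|<1}\|X(z)\|$.

Consider a square plant $y=P_q(u+n_{\rm d})$ and a model $\hat P$, both with real coefficients. Assume that $P^{-1}$, $\hat P$ and $\hat P^{-1}$ are analytic near the closed unit disc. The plant is thus minimum phase but may be unstable. We represent a loop delay $d\ge1$ by shifting the output index, so that the policy is

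$$
\pi=\pi_{\rm ff}(\omega_{\rm ff};\zeta)+K_qe,\qquad K(z)=\sum_{i=d}^hK^{(i)}z^i,
$$

with $\pi_{\rm ff}$ linear in $\omega_{\rm ff}$.

**Theorem 4.1.** *Let $S=P_d^{\mathsf T}\hat P_d+\hat P_d^{\mathsf T}P_d$.*

1. *If $S\succ0$, there are $\gamma>0$, $\kappa<1$, $h$ and $\bar K$, all independent of $q$, with the following property. For every $\bar\omega_{\rm ff}$, inequality (6) holds with $\mathcal G=\hat P_q$, $\bar\omega=(\bar\omega_{\rm ff},\bar K)$ and*
$$
\nu=\gamma\left|\hat P_q\left(P_q^{-1}r-n_{\rm d}-\pi_{\rm ff}(\bar\omega_{\rm ff};\zeta)\right)\right| .
$$
2. *If $S$ has a negative eigenvalue, then for every $q\ge d$ there is a noise-free task with one feedforward weight $w$, in which $w=0$ has zero loss and gradient descent from $w\neq0$ increases the loss in every episode. This holds for every model $\tau\hat P_q$ with $\tau>0$, every $h$, every initial feedback and all positive steps.*

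*Proof.* We use the matrix Carathéodory–Fejér theorem (Foias and Frazho, 1990). It states that any $d$ matrices are the first Taylor coefficients of an analytic function on the open unit disc whose supremum norm equals the norm of their block lower triangular Toeplitz matrix.

*Part 1.* The symmetric part of $\hat P_dP_d^{-1}$ is $\frac12P_d^{-\mathsf T}SP_d^{-1}\succ0$. For small $\gamma>0$, the function $X=I-\gamma\hat PP^{-1}$ therefore has $\|X_d\|<1$.

Choose $\rho>1$ so close to one that the same holds for $X(\rho z)$. Apply the cited theorem to the first $d$ coefficients of $X(\rho z)$, and substitute $z/\rho$ for $z$. This gives a function $Y$, analytic for $|z|<\rho$, with $\|Y\|_\infty<1$ and $Y-X=\mathcal O(z^d)$. Averaging $Y(z)$ with $\overline{Y(\bar z)}$ makes its coefficients real.

The function $\gamma^{-1}\hat P^{-1}(Y-X)$ is analytic near the closed disc and is $\mathcal O(z^d)$. Its Taylor polynomials converge uniformly on the disc, so one of them, $\bar K$, satisfies $\kappa:=\|X+\gamma\hat P\bar K\|_\infty<1$. Since $u=P_q^{-1}(e+r)-n_{\rm d}$,

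$$
e-\gamma\hat P_q\left(u-\pi(\bar\omega,y;\zeta)\right)=(X+\gamma\hat P\bar K)_q\,e-\gamma\hat P_q\left(P_q^{-1}r-n_{\rm d}-\pi_{\rm ff}(\bar\omega_{\rm ff};\zeta)\right).
$$

This proves (6).

*Part 2.* Choose $v$ with $v^{\mathsf T}Sv<0$. Let $r=0$ and $\pi_{\rm ff}=w\,(0,v)$, where $v$ occupies the last $d$ time steps. The feedback sees only $e_1,\dots,e_{q-d}$, which vanish. Hence $e=w\,(0,P_dv)$, and the feedback gradient is zero.

The matrix $N$ annihilates vectors supported in the last $d$ steps, so the column of $\mathcal L$ belonging to $w$ is $\tau\,(0,\hat P_dv)$. Therefore $w_{t+1}=\left(1+\frac12\eta_t\tau|v^{\mathsf T}Sv|\right)w_t$. ∎

Suppose that the feedforward features have norm at most $H_0$ at each time step. Then $\|\Phi\|^2\le qH_0^2+h|e|^2$. Moreover, a single attenuation factor gives Assumption 2.4 for all $q$. Part 1 and Corollary 2.1 thus yield a bound whose constants are uniform in the horizon.

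With frozen feedback, the argument of part 2 forces positivity over the entire horizon, which is the finite-horizon form of the $90^\circ$ condition. With learned feedback, only the first $d$ steps matter. For scalar systems with $\hat P/P=c_0+c_1z+\cdots$, the condition $S\succ0$ reads $c_0>0$ when $d=1$ and $|c_1|<2c_0$ when $d=2$.

## 5 Example

Take $q=2$, $r=0$ and $c>1$. The plant, the model and the policy are

$$
y=\begin{pmatrix}2&0\\2c&2\end{pmatrix}u,\qquad \mathcal G=\begin{pmatrix}1&0\\-c&1\end{pmatrix},\qquad u=\begin{pmatrix}w\\Ke_1\end{pmatrix}.
$$

The model has half the true gain, and its coupling has the wrong sign. The loss is $F=2w^2\left(1+(c+2K)^2\right)$, and (3) becomes

$$
\dot w=-2w\left(1+(c+2K)(K-c)\right),\qquad \dot K=-4w^2(c+2K).
$$

If $K$ is frozen at zero, then $\dot w=2(c^2-1)w$ and learning diverges. At $K=0$, the angle between $\mathcal F$ and $\nabla F$ tends to $180^\circ$ as $w\to0$, so (1) fails.

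If $K$ is learned, Theorem 2.1 applies with $\Gamma=2$ and $V=w^2+\frac12(K+2c)^2$ up to a constant. The loss tends to zero from every initial point. Dividing the two differential equations gives the orbit through $(w_0,0)$, for $w_0\neq0$:

$$
w^2=w_0^2+\tfrac12K^2-cK+\tfrac12\ln\left(1+2K/c\right).
$$

For large $c$, the value $w^2$ first rises to about $5c^2/8$, however small $w_0$ is, and then falls to zero. This burst of error moves the feedback into a region where the model is usable. The gain stays in $(-c/2,0]$, so it never approaches the aligning value $\bar K=-2c$.

## 6 Conclusions

When feedforward and feedback are trained together, an approximate model need not provide descent directions. For matched errors it suffices to underestimate the input gain by more than the degree of the feedback, and this factor cannot be lowered. For minimum-phase linear plants, the model matters only over the time window in which feedback cannot yet act.

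The results have limits. They concern policies that are linear in their parameters. They do not establish stability of the intermediate or final feedback, and Section 5 shows that transients can be large. With noise, we bound the loss in terms of the noise energy, which is weaker than sublinear regret. Horizon-free bounds for plants with incorrectly modeled non-minimum-phase zeros remain open, as do the values $\gamma\in\{1,p\}$ for $p\ge2$.

## Appendix A: Proofs of Theorems 2.1 and 2.3

*Proof of Theorem 2.1.* The Hessian of $V$ is positive definite and bounded above by $\|\Gamma\|I$. Hence

$$
V(\omega_1)-\min V\le\tfrac12\|\Gamma\||\omega_1-\bar\omega|^2 .
$$

By (5), $\nabla V(\omega_t)^{\mathsf T}\mathcal L_t^{\mathsf T}e_t=|e_t|^2$. Therefore

$$
V(\omega_{t+1})\le V(\omega_t)-\eta_t|e_t|^2+\tfrac12\eta_t^2\|\Gamma\|\|\mathcal L_t\|^2|e_t|^2\le V(\omega_t)-\eta_tf(\omega_t;\zeta_t). \tag{7}
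$$

Summing over $t$ proves part 1.

In closed loop, block $k$ of the right-hand side of (4) depends only on $e_1,\dots,e_{k-1}$. By induction on $k$, the error is unique and is a polynomial in $\omega$, with degree and coefficients bounded uniformly in $\zeta$. The same holds for $\mathcal L=\sum_{i<q}N^i\mathcal G\Phi$.

Thus $\|\mathcal L\|$ has a finite bound $\bar L$ on the compact set $\{V\le V(\omega_1)\}$, uniformly in $\zeta$. If $\eta\|\Gamma\|\bar L^2\le1$, then (7) keeps the iterates in this set, so the step condition always holds. At $\bar\omega$, the error $e=0$ solves (4) for every $\zeta$. The regret therefore equals the cumulative loss, and part 2 follows.

The vector field (3) is polynomial and satisfies $\dot V=-2F$. Its solution stays in the same compact set and exists for all time. Integration gives the bound in part 3. Finally, $F$ is nonnegative, integrable and Lipschitz in time along the solution, so it tends to zero. ∎

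*Proof of Theorem 2.3.* Write $c=1-\kappa$, $\ell=\|N\|\le c/4$ and $\tilde\omega=\omega-\bar\omega$. By linearity, $\Phi\tilde\omega=u-\pi(\bar\omega,y;\zeta)$. Hence

$$
(I-N)\left(e-\gamma\mathcal L\tilde\omega\right)=e-\gamma\mathcal G\left(u-\pi(\bar\omega,y;\zeta)\right)-Ne .
$$

By (6), $|e-\gamma\mathcal L\tilde\omega|\le\left((\kappa+\ell)|e|+\nu\right)/(1-\ell)$. Using $\nu|e|\le\frac c4|e|^2+\nu^2/c$, we obtain

$$
\gamma\,e^{\mathsf T}\mathcal L\tilde\omega\ \ge\ \frac{(c-2\ell)|e|^2-\nu|e|}{1-\ell}\ \ge\ \frac c4|e|^2-\frac{4\nu^2}{3c}.
$$

The projection is nonexpansive in $|\cdot|_{A_t}$, and $A_t\succeq I$. Together with the step condition, this gives

$$
\begin{aligned}
|\tilde\omega_{t+1}|_{A_t}^2&\le|\tilde\omega_t|_{A_t}^2-2\eta_t\,e_t^{\mathsf T}\mathcal L_t\tilde\omega_t+\eta_t^2\|\mathcal L_t\|^2|e_t|^2\\
&\le|\tilde\omega_t|_{A_t}^2-\frac{\eta_t}{\gamma}\left(\frac c2f(\omega_t;\zeta_t)-\frac{8\nu(\zeta_t)^2}{3c}\right).
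\end{aligned}
$$

For $t\ge2$ we have $A_t-A_{t-1}=(\Lambda_t-A_{t-1})/t\preceq(\lambda-1)I/t$. Consequently,

$$
\sum_{t=1}^T\left(|\tilde\omega_t|_{A_t}^2-|\tilde\omega_{t+1}|_{A_t}^2\right)\le D^2\left(\lambda+(\lambda-1)\ln T\right).
$$

Combining the last two displays and using $16/3\le6$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2.2

We build a system whose last output is a prescribed polynomial in two feedback gains. We then choose the polynomial so that one gain traps the flow in an unbounded valley, along which the other gain and the feedforward weight grow.

### B.1 Realizing a Polynomial

Let $Q(a,b)=\sum_{i\le n_a,\,j\le n_b}c_{ij}a^ib^j$. Define a signal $Y(a,b)=(v_0,\dots,v_{n_a},g_0,\dots,g_{n_b})$ by Horner's scheme:

$$
v_0=1,\qquad v_i=av_{i-1},\qquad g_0=\sum_ic_{i,n_b}v_i,\qquad g_j=bg_{j-1}+\sum_ic_{i,n_b-j}v_i .
$$

Its last entry is $Q(a,b)$. In matrix form,

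$$
Y(a,b)=R(a,b)\,\delta,\qquad R(a,b)=(I-C-aS_1-bS_2)^{-1},
$$

where $\delta$ is the first unit vector and $C,S_1,S_2$ are strictly lower triangular. Vectors in the range of $S_2$ have zero $v$-entries, so $R(a,b)S_2$ does not depend on $a$. We also have the resolvent identity

$$
Y(a',b')-Y(a,b)=R(a',b')\left((a'-a)S_1+(b'-b)S_2\right)Y(a,b). \tag{8}
$$

Take $r=0$, the model $\mathcal G=(I-C)^{-1}$, and the policy

$$
\pi=w\,\delta+e_1^{p-1}(sS_1+xS_2)\,e,\qquad \omega=(w,s,x),
$$

where $e_1$ is the first entry of $e$. This policy satisfies Assumption 2.1.

Put $(\tilde s,\tilde x)=e_1^{p-1}(s,x)$. The matrix $\partial\pi/\partial y$ differs from $\tilde sS_1+\tilde xS_2$ only in its first column. On vectors with zero first entry, $(I-N)^{-1}\mathcal G=(I-C-\partial\pi/\partial y)^{-1}$ therefore agrees with $R(\tilde s,\tilde x)$. The feedback columns of $\mathcal L$ are

$$
\mathcal L_s=e_1^{p-1}R(\tilde s,\tilde x)S_1e,\qquad \mathcal L_x=e_1^{p-1}R(\tilde s,\tilde x)S_2e. \tag{9}
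$$

### B.2 The Case $0<\gamma<p$, $\gamma\ne1$

Let the plant be $y=\gamma\mathcal Gu$, so that $\theta=0$. Then $e=\gamma w\,Y(a,b)$, where $(a,b)=\gamma(\tilde s,\tilde x)=\gamma^pw^{p-1}(s,x)$. Equations (8) and (9) give

$$
x\mathcal L_x=\frac{\gamma w}{1-\gamma}\left[Y\!\left(a,\tfrac b\gamma\right)-Y(a,b)\right],\qquad
s\mathcal L_s+x\mathcal L_x=\frac{\gamma w}{1-\gamma}\left[Y\!\left(\tfrac a\gamma,\tfrac b\gamma\right)-Y(a,b)\right].
$$

Choose $Q=a^4\chi(\xi)$, where $\xi=b^2/a$ and $\chi$ is a polynomial of degree at most four. We take $n_a=4$ and $n_b=8$, so $q=14$. For bounded $\xi$ and large $a$, all entries of $Y$ are $\mathcal O(a^{7/2})$, except $v_4=a^4$ and $g_8=a^4\chi(\xi)$.

Put $\rho=\gamma^2w^2a^8$. The flow satisfies

$$
x\dot x=-\rho\left[\alpha_x(\xi)+\mathcal O(\tfrac1a)\right],\qquad s\dot s=\rho\left[\alpha_s(\xi)+\mathcal O(\tfrac1a)\right],\qquad \gamma w\dot w=\rho\left[\alpha_w(\xi)+\mathcal O(\tfrac1a)\right],
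$$

where

$$
\begin{aligned}
\alpha_x(\xi)&=\frac{\chi(\xi)\left[\chi(\xi/\gamma^2)-\chi(\xi)\right]}{1-\gamma},\\
\alpha_s(\xi)&=-\frac{\gamma^{-4}-1+\chi(\xi)\left[\gamma^{-4}\chi(\xi/\gamma)-\chi(\xi/\gamma^2)\right]}{1-\gamma},\\
\alpha_w(\xi)&=(p-\gamma)\left(\alpha_s(\xi)-\alpha_x(\xi)\right)-1-\chi(\xi)^2 .
\end{aligned}
$$

The equation for $w$ follows from Lemma 2.1, which gives $\gamma w\dot w+(\gamma-p)(s\dot s+x\dot x)=-|e|^2$.

The points $1,\gamma^{-1},\gamma^{-2}$ are distinct. By Hermite interpolation, we can require

$$
\chi(1)=\chi(\gamma^{-2})=1,\qquad \chi'(1)=\gamma-1,\qquad \chi'(\gamma^{-2})=0,
$$

and choose $\chi(\gamma^{-1})$ so that $\alpha_s(1)=3/(p-\gamma)$. Then $\alpha_x(1)=0$, $\alpha_x'(1)=1$ and $\alpha_w(1)=1$. By continuity, there are $\beta\in(0,1)$, $0<c<M$ and $a_0\ge1$ such that, whenever $a\ge a_0$,

$$
s\dot s,\ w\dot w\in[c\rho,M\rho]\quad\text{if }|\xi-1|\le\beta,\qquad\quad \pm x\dot x\le-c\rho\quad\text{if }\xi=1\pm\beta. \tag{10}
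$$

Start in the nonempty open set where $s,w\in(R_0,2R_0)$, $x>0$ and $|\xi-1|<\beta$, with $R_0\geq1$ so large that $a>a_0$. As long as $|\xi-1|\le\beta$, the quantities $s$, $w$ and $a$ increase. By (10), $s^2\le(4+M/c)w^2$. Since $\xi=\gamma^px^2w^{p-1}/s$, we also have $x^2\le2\gamma^{-p}s$. Thus $x^2/s^2$ and $x^2/w^2$ are $\mathcal O(1/R_0)$, and

$$
x^2\,\frac{\dot\xi}{\xi}=2x\dot x+(p-1)\frac{x^2}{w^2}\,w\dot w-\frac{x^2}{s^2}\,s\dot s=2x\dot x+\mathcal O(\rho/R_0).
$$

For large $R_0$, (10) shows that $\dot\xi$ points strictly inward at $\xi=1\pm\beta$. Hence $|\xi-1|<\beta$ on the whole maximal interval of existence.

On that interval, $\dot w\ge c\gamma^2w$, and $s$ and $x$ are $\mathcal O(w)$. If the interval is infinite, then $w\to\infty$ by the growth bound. If it is finite, the solution is unbounded, and again $w\to\infty$. Since $|e|\ge\gamma w$, the loss tends to infinity.

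### B.3 The Case $p=\gamma=1$

Let the plant be $y=\mathcal G(u-S_1y)$, so that $\theta=(0,1,0)$. Then $e=wY(a,b)$ with $(a,b)=(s-1,x)$. By (2), (8) and (9),

$$
\mathcal L_w=Y(a+1,b),\qquad \mathcal L_s=w\left[Y(a+1,b)-Y(a,b)\right],\qquad \mathcal L_x=w\,\partial_bY(a,b).
$$

Choose $Q=b^7\chi(\xi)$, where now $\xi=b^2-a$ and $\chi(\xi)=1+\xi^2+3\xi^3$. Here $n_a=3$ and $n_b=13$, so $q=18$. The last eight entries of $Y$ are $b^j\chi(\xi)$ for $j=0,\dots,7$. For bounded $\xi$ and large $b$, the other entries and their $b$-derivatives are $\mathcal O(b^6)$. Therefore

$$
\begin{aligned}
\dot w&=w\,b^{14}\left[-\chi(\xi)\chi(\xi-1)+\mathcal O(b^{-2})\right],\\
\dot a&=w^2b^{14}\left[\chi(\xi)^2-\chi(\xi)\chi(\xi-1)+\mathcal O(b^{-2})\right],\\
\dot\xi&=2b\dot b-\dot a=-w^2b^{16}\left[4\chi(\xi)\chi'(\xi)+\mathcal O(b^{-2})\right].
\end{aligned}
$$

We have $\chi(0)=1$, $\chi(-1)=-1$ and $\chi(\xi)\chi'(\xi)=2\xi+\mathcal O(\xi^2)$. Choose $\beta$ small and then $a_0$ large. The open set $\{|\xi|<\beta,\ a>a_0,\ b>0,\ w>0\}$ is then forward invariant, and on it

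$$
\dot w\ge w,\qquad 0<\dot a\le3w\dot w,\qquad b^2\le a+1 .
$$

The solution can therefore become unbounded only if $w$ does. As in Section B.2, $w\to\infty$ whether or not the maximal interval is finite. Since $|e|\ge w$, the loss tends to infinity. ∎
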